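\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newcommand{\OPT}{C_{\mathrm{OPT}}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{What to Reserve When Reservations Are Shared: Asymptotically Optimal Online Multi-Type Acquisition in IaaS Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud reservation is often shared by many kinds of workload, and one workload can often draw on several reservations. A user must therefore decide what to reserve, as well as when and how much, without knowing future demand. We study this problem with arbitrary fees, terms, instance sizes and usage charges, assuming that usage can be split among reservations and reassigned in every billing slot. We show that the competitive ratio is bounded in terms of one local parameter, the largest number $f$ of contracts available to a single workload type, however many types and contracts there are. When contracts are sold in whole units, the best deterministic ratio, in the worst case over catalogs, is
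\[ f+\sqrt{2f\ln f}+o(\sqrt f\,)\qquad (f\to\infty). \]
We prove both the upper and the lower bound. The square-root term is the price of sharing, because $f+1$ is achievable when only one type is present at a time. When all contracts are divisible, we obtain the ratio $\ln f+\ln\ln f+1+o(1)$. This is within an additive $1+o(1)$ of a known lower bound that holds already for a single instance of a single type. If each type can use at most $g$ whole-unit contracts and its other contracts are divisible, the best deterministic ratio is $\Theta(g+\log(f+1))$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Infrastructure-as-a-Service (IaaS) providers give large discounts to users who commit in advance. Some commitments cover one instance type. Others cover a family of instances of different sizes, or a number of cores and an amount of memory, or, as with savings plans, an hourly sum of money that almost any instance may consume. Narrow commitments are cheaper, while broad ones are less likely to sit idle. A large user holds many of both and matches them to its workload anew every hour.

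Wang, Li and Liang \cite{wll} asked whether instances can be reserved well with no forecast at all. For one instance type and one contract with discount factor $\alpha$, they gave the optimal competitive ratios $2-\alpha$ and $e/(e-1+\alpha)$. They identified \emph{multiplexing} as the main difficulty: an idle reservation should serve other demand, so decisions cannot be made one instance at a time. They left open how to combine several contracts.

With several contracts and several workload types, multiplexing becomes a network effect. A shortage at one type can be cured by a contract that this type cannot even use, through a chain of reassignments. Every purchase may thus interact with every other one. The known methods for online covering then give guarantees that deteriorate with the size of the catalog (Sec.~\ref{sec:naive}).

This paper asks how much such sharing costs an online user. Call the \emph{flexibility} $f$ of a catalog the largest number of contracts available to one workload type. It is determined by the pricing rules, and it stays fixed as a user adds instance families or regions with contracts of their own. We find that $f$ controls the answer, and we determine the dependence beyond its leading term (Table~\ref{tbl:results}). The model is that of Sec.~\ref{sec:model}; in particular, usage can be split and is reassigned freely in each slot.

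We first give a deterministic algorithm with ratio $f+\sqrt{2f\ln f}+o(\sqrt f)$ on every catalog (Sec.~\ref{sec:whole}). It prices the current shortage and spends money in two ways. It invests in every contract that the affected types could use, and it enlarges the congested contracts that it already holds.

We then show that this ratio is optimal, including the constant $\sqrt2$. The lower bound needs only whole-unit contracts with equal fees, one common term and free usage. Since $f+1$ is achievable when one type is present at a time, sharing makes the problem strictly harder, by an amount that we identify asymptotically.

For divisible contracts this penalty almost disappears. A different spending rule, a cascade of greedy accounts, achieves $\ln f+\ln\ln f+1+o(1)$ (Sec.~\ref{sec:div}). Coester and Turoczy \cite{ct} recently proved a lower bound of $\ln f+\ln\ln f+o(1)$ for a user who never needs more than one instance. Arbitrary demand, usage charges and sharing together therefore add at most $1+o(1)$ to the worst-case ratio. Sec.~\ref{sec:mixed} treats catalogs with both kinds of contract.

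\begin{table}[t]
\centering\footnotesize
\caption{Best deterministic ratios with $f$ contracts per type, in the worst case over catalogs, as $f\to\infty$.}
\label{tbl:results}
\begin{tabular}{|l||c|c|}
\hline
 & {\bf One instance of one} & {\bf Any demand, shared}\\
 & {\bf type, free usage} \cite{ct} & {\bf contracts (this paper)}\\
\hline
Whole units & $f$ & $f+\sqrt{2f\ln f}+o(\sqrt f)$\\
\hline
Divisible & $\ln f+\ln\ln f+O(1)$ & $\ln f+\ln\ln f+O(1)$\\
\hline
\end{tabular}
\end{table}

\section{Cost Management with Shared Reservations}
\label{sec:model}

\subsection{Contracts and Workload Types}

Time is divided into billing slots $t=1,2,\dots$ A \emph{catalog} consists of finitely many contracts and workload types.

{\bf Contracts:} One unit of contract $j$ costs a fee $\phi_j>0$. If bought in slot $t$, it supplies one unit of capacity in each of the slots $t,\dots,t+\tau_j-1$. A contract is either sold in \emph{whole units} or is \emph{divisible}, in which case any nonnegative amount can be bought.

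{\bf Workload types:} Type $i$ has a finite nonempty set $O_i$ of \emph{options}. Running one instance for one slot under option $o$ occupies $a_{oj}\ge0$ units of each contract $j$ and incurs a usage charge $\rho_o\ge0$. Running on demand is an option with $a_o=0$. Let $J_i$ be the set of contracts that some option of type $i$ occupies. The \emph{flexibility} of the catalog is $f=\max_i|J_i|$, and we assume $f\ge1$. One contract may serve any number of types.

The problem of \cite{wll} has one type and one contract, with a reserved option $(a,\rho)=(1,\alpha p)$ and an on-demand option $(0,p)$. Further terms and utilization levels are further contracts. A savings plan is a divisible contract for which $a_{oj}$ is the discounted hourly price of the instance. An option may also occupy several contracts together, such as cores and memory, or bandwidth on each link of a path.

\subsection{The Online Shared Reservation Problem}

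In slot $t$ the user learns the demand $d_{it}\ge0$ of every type. It then buys $r_{jt}$ units of each contract $j$ and runs $y_{ot}$ instances under each option $o$. The problem is
\begin{equation}
\label{eq:problem}
\begin{split}
\min\quad & \textstyle\sum_t\big(\sum_j\phi_jr_{jt}+\sum_o\rho_oy_{ot}\big)\\
\text{s.t.}\quad & \textstyle\sum_{o\in O_i}y_{ot}=d_{it},\\
& \textstyle\sum_o a_{oj}y_{ot}\le x_{jt}:=\sum_{s=t-\tau_j+1}^{t}r_{js},
\end{split}
\end{equation}
for all $i,j,t$. Here $r,y\ge0$, $r_{js}=0$ for $s\le0$, and $r_{jt}$ is an integer for whole-unit contracts.

Two assumptions are built in. The assignment $y$ is chosen afresh in each slot, and it may be fractional. The second one is harmless when demands are integers, all contracts are sold in whole units, and each option occupies either nothing or one unit of one contract. In that case a cheapest assignment is a minimum-cost flow and can be taken integral.

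\subsection{Competitive Ratios}

\begin{definition}
An online algorithm is \emph{$c$-competitive} on a catalog if, for every finite demand sequence, its cost $C$ satisfies $C\le c\,\OPT$, where $\OPT$ is the optimum of \eqref{eq:problem}. The \emph{best ratio} for a class of catalogs is the infimum of those $c$ for which every catalog in the class admits a $c$-competitive deterministic algorithm.
\end{definition}

The \emph{fractional parking permit problem} \cite{meyerson} with $f$ permits is the special case with one type, demands in $\{0,1\}$, no usage charges, and $f$ divisible contracts, one unit of any of which serves the instance. We use the following result.

\begin{lemma}[{\cite[Lemmas 10 and 11]{ct}}]
\label{lem:ct}
Let $S_1=1$ and $S_{k+1}=S_k+S_k/(e^{S_k}-1)$. The best ratio for the fractional parking permit problem with $f$ permits is at least $S_f$, and $S_f=\ln f+\ln\ln f+o(1)$.
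\end{lemma}

\subsection{Two Natural Approaches and Their Limits}
\label{sec:naive}

One could manage each type separately. Suppose, however, that $n$ types can use only one common contract, and that they each need one unit in different slots of a single term. Separate management buys $n$ units where one suffices.

One could instead treat feasibility as a family of covering constraints on the capacities. If every constraint has at most $k$ variables, ratios $k$ \cite{ky} and, for divisible variables, $O(\log k)$ \cite{gn} are known. But $k$ is not bounded in terms of $f$. Take $n$ contracts and one instance of each of the $n+1$ types with eligible sets
\[ \{1\},\{1,2\},\{2,3\},\dots,\{n-1,n\},\{n\}, \]
so that $f=2$. One unit of every contract is not enough, and one more unit of \emph{any} contract is. Hence every valid constraint that detects the shortage involves all $n$ contracts.

\section{What the Offline Strategy Must Hold}
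\label{sec:offline}

We first remove the usage charges. Give each type a private divisible contract with fee $1$ and term $1$, and let option $o$ occupy $\rho_o$ units of it instead of paying $\rho_o$. The optimum does not change, and a solution of the new problem is a solution of \eqref{eq:problem} of no greater cost. In all upper bounds we therefore assume that there are no usage charges and that
\[ |J_i|\le F:=f+1 . \]
Fix an optimal solution. Let $n_j^*$ be the amount of contract $j$ that it buys, so that $\OPT=\sum_j\phi_jn_j^*$. Let $x_j^*$ be its capacity in the current slot; we omit the index $t$ where possible.

\subsection{Pricing a Shortage}

For a vector of prices $\pi\ge0$ on the contracts, put
\begin{equation}
\label{eq:sigma}
v_i=\min_{o\in O_i}\pi\cdot a_o,\qquad \sigma_j=\sum_{i:\,j\in J_i}d_iv_i .
\end{equation}
Thus $v_i$ is the price of an instance of type $i$, and $\sigma_j$ is the total price of the demand that could use contract $j$. The next lemma is the only place in the upper bounds where the structure of the sharing network enters.

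\begin{lemma}
\label{lem:price}
For each slot there is a finite set $\Pi$ of price vectors with the following properties.

(1) Capacities $x\ge0$ can serve the demand if and only if $\pi\cdot x\ge1$ for all $\pi\in\Pi$.

(2) For every $\pi\in\Pi$, the numbers $h_j:=\min\{\sigma_j,\pi_jx_j^*\}$ satisfy
\begin{equation}
\label{eq:local}
\sum_j\sigma_j\le F\qquad\text{and}\qquad\sum_jh_j\ge1 .
\end{equation}
\end{lemma}

{\bf Proof:}
The capacities that can serve the demand form the polyhedron $Q=\sum_id_i\,\mathrm{conv}\{a_o:o\in O_i\}+\mathbb R_{\ge0}^n$, where $n$ is the number of contracts. It is described by finitely many inequalities of the form $\pi\cdot x\ge\min_{x'\in Q}\pi\cdot x'=\sum_id_iv_i$ with $\pi\ge0$. Discard those whose right side is zero and scale the others so that $\sum_id_iv_i=1$. This proves (1), and it gives $\sum_j\sigma_j=\sum_i|J_i|d_iv_i\le F$.

For $o\in O_i$ we have $v_i\le\sum_j\pi_ja_{oj}$, and hence $v_i\le\sum_j\min\{v_i,\pi_ja_{oj}\}$. With $y^*$ the optimal assignment,
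\[
1=\sum_i\sum_{o\in O_i}y_o^*v_i\le\sum_j\sum_i\sum_{o\in O_i}y_o^*\min\{v_i,\pi_ja_{oj}\}.
\]
For a fixed $j$, the inner double sum is at most $\sigma_j$, because only types with $j\in J_i$ contribute. It is also at most $\pi_jx_j^*$, by the capacity constraint.
\qed

\subsection{Accounting for Expiry}

Within a slot, our algorithms make continuous deposits into \emph{accounts}. An account belongs to a contract $j$ and is measured in units of $j$. Its \emph{recent balance} $z$ is the amount deposited so far in the current slot and the $\tau_j-1$ slots before it.

\begin{lemma}
\label{lem:window}
For every account of contract $j$ and every real $k>0$, the total amount deposited at moments when $z<kx_j^*$ is at most $kn_j^*$.
\end{lemma}

{\bf Proof:}
Call such moments \emph{low}. Let $t_1$ be the last slot with a low moment. The deposits at low moments of the slots $t_1-\tau_j+1,\dots,t_1$ total at most $kx_{jt_1}^*$, as we see by bounding $z$ at the supremum of the low moments of $t_1$. Let $t_2\le t_1-\tau_j$ be the last remaining slot with a low moment, and continue in the same way. The slots $t_1,t_2,\dots$ are at least $\tau_j$ apart, so no purchase is active in two of them. Thus $\sum_lx_{jt_l}^*\le n_j^*$.
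\qed

\section{Asymptotically Optimal Deterministic Strategy}
\label{sec:whole}

\subsection{The Online Algorithm}

All our algorithms have the form of Algorithm~\ref{alg:main}. They differ only in the spending rule. The vector $x$ always denotes the algorithm's current active capacity, and $\varepsilon>0$ is a parameter.

\begin{algorithm}
\caption{Reservation by Shortage Prices (one slot)}
\label{alg:main}
\begin{algorithmic}[1]
\WHILE{$x$ cannot serve the current demand}
\STATE Choose $\pi\in\Pi$ with $\pi\cdot x<1$ and compute $\sigma$ by \eqref{eq:sigma}.
\STATE Keeping $\pi$ and $\sigma$ fixed, run the spending rule continuously until $\pi\cdot x\ge1+\varepsilon$.
\ENDWHILE
\STATE Serve the demand with the capacities $x$.
\end{algorithmic}
\end{algorithm}

One pass through the loop is a \emph{round}. Rounds run on an auxiliary clock. Let $R$ be their total duration over all slots, and let $\int$ denote integration over this clock. Both \eqref{eq:local} and $\pi\cdot x<1+\varepsilon$ hold throughout every round.

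For each rule we will bound both the cost and $R$ by multiples of $\OPT$. The proofs apply at every moment of the run, with the optimum taken for the demands seen so far. This also shows that the loop terminates. No round lasts forever, since $R$ is bounded. Each completed round raises $\pi\cdot x$ by more than $\varepsilon$ for some $\pi$ in the finite set $\Pi$, so within a slot its cost is bounded below by a positive constant.

{\bf The spending rule:} Each contract has one account. Given a parameter $W\ge1$, we pay money into the account of $j$ at rate
\begin{equation}
\label{eq:rule}
b_j=\sigma_j+W\pi_jx_j ,
\end{equation}
that is, we deposit $b_j/\phi_j$ units per unit of clock time. A divisible contract is bought as the deposits are made. For a whole-unit contract, we buy one unit whenever the total of all deposits reaches a new integer. In both cases the cost is at most the money paid in.

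The first term of \eqref{eq:rule} spreads money over all the alternatives of the affected types. It makes progress where the optimum holds more than we do. The second term handles the opposite case, in which the optimum relies on a contract that we already hold in quantity. We then enlarge that contract until the optimum's holding is negligible beside ours.

\subsection{Performance Analysis}

We adopt the convention $x_j/x_j^*=\infty$ when $x_j^*=0$.

\begin{lemma}
\label{lem:psi}
Suppose that contract $j$ is bought from one account as above, with any payment rate $b_j\ge0$. Let $\psi:[0,\infty]\to[0,\infty)$ be nonincreasing, right-continuous and of bounded support. If $j$ is sold in whole units, assume also that $\psi$ is constant on $[k,k+1)$ for each integer $k\ge0$. Then
\[ \int b_j\,\psi(x_j/x_j^*)\le\phi_jn_j^*\int_0^\infty\psi(s)\,ds . \]
\end{lemma}

{\bf Proof:}
The function $\psi$ is a nonnegative mixture of indicators of intervals $[0,k)$, with $k$ an integer in the whole-unit case. So it suffices to treat one such indicator. By Lemma~\ref{lem:window}, we only need to show that $x_j<kx_j^*$ implies $z<kx_j^*$. For a divisible contract, $x_j=z$. For a whole-unit contract, $x_j$ and $kx_j^*$ are integers and $z<x_j+1$.
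\qed

Let $H_M=1+\frac12+\dots+\frac1M$.

\begin{proposition}
\label{prop:upper}
On every catalog of flexibility at most $f$, and for every integer $M>1+\varepsilon$, Algorithm~\ref{alg:main} with rule \eqref{eq:rule} has competitive ratio at most
\begin{equation}
\label{eq:ratio}
\frac{\big(F+(1+\varepsilon)W\big)\big(1+(H_M-1)/W\big)}{1-(1+\varepsilon)/M}.
\end{equation}
For suitable parameters depending only on $f$, this equals $f+\sqrt{2f\ln f}+o(\sqrt f)$.
\end{proposition}

{\bf Proof:}
Money is paid at total rate $\sum_jb_j\le F+(1+\varepsilon)W$, so
\begin{equation}
\label{eq:cost}
C\le\big(F+(1+\varepsilon)W\big)R .
\end{equation}
To bound $R$, define
\[
\psi(s)=\begin{cases}
1,&0\le s<1,\\
\frac1W\big(\frac1k-\frac1M\big),&k\le s<k+1,\ k=1,\dots,M-1,\\
0,&s\ge M.
\end{cases}
\]
This function is nonincreasing, and its integral is $1+(H_M-1)/W$. We claim that at every moment
\begin{equation}
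\label{eq:share}
h_j\le b_j\,\psi(x_j/x_j^*)+\pi_jx_j/M .
\end{equation}
If $x_j<x_j^*$, then $h_j\le\sigma_j\le b_j$. If $x_j\ge Mx_j^*$, then $h_j\le\pi_jx_j^*\le\pi_jx_j/M$. Otherwise $kx_j^*\le x_j<(k+1)x_j^*$ for some $1\le k<M$, and
\[
h_j\le\frac{\pi_jx_j}{k}\le\Big(\frac1k-\frac1M\Big)\frac{b_j}{W}+\frac{\pi_jx_j}{M}.
\]
This proves the claim.

Sum \eqref{eq:share} over $j$ and integrate. By \eqref{eq:local} and Lemma~\ref{lem:psi},
\[
R\le\Big(1+\frac{H_M-1}{W}\Big)\OPT+\frac{1+\varepsilon}{M}R .
\]
Together with \eqref{eq:cost}, this gives \eqref{eq:ratio}.

For large $F$, take $W=\sqrt{(F\ln F)/2}$, $\varepsilon=1/W$ and $M=\lceil\sqrt{F\ln F}\,\rceil$. Then $H_M=\frac12\ln F+O(\ln\ln F)$, and \eqref{eq:ratio} equals
\[
F+W+\frac{F\ln F}{2W}+O\Big(\frac{F\ln\ln F}{W}+\frac FM+\ln F\Big).
\]
The second and third terms add up to $\sqrt{2F\ln F}$, and the error term is $o(\sqrt F)$.
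\qed

\subsection{The Price of Sharing}

Suppose that only one type has positive demand in each slot. Then the greedy rule of \cite{ky} is enough: pay at rate $1$ into each of that type's at most $F$ contracts until the demand can be served. As long as it cannot, one of these contracts has $x_j<x_j^*$. Lemma~\ref{lem:psi}, applied to the indicator of $[0,1)$, gives $R\le\OPT$, so the ratio is at most $f+1$.

The excess over $f+1$ in Proposition~\ref{prop:upper} is nevertheless unavoidable.

\begin{proposition}
\label{prop:lower}
For every $\delta>0$, every sufficiently large $f$ and every on-demand price $p>0$, there is a catalog of flexibility $f$ on which no deterministic algorithm is
$(f-1+\sqrt{2f\ln f}-\delta\sqrt f)$-competitive.
All its contracts are sold in whole units and have fee $1$ and the same term. Every instance either runs on demand at price $p$, or occupies one unit of one contract at no charge.
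\end{proposition}

The proof is in the Appendix. Its idea is to present $k+1$ instances that compete for a contract of which the algorithm holds $k$ units and the optimum holds one. The algorithm can enlarge this contract, which is wasted money. Or it can buy elsewhere for one of the instances, which is wasted with probability $1/(k+1)$, since the optimum serves one of them for free. Summing over $k$ up to about $\sqrt f$ produces the factor $\frac12\ln f$. Balancing the two kinds of waste produces the square root.

\begin{corollary}
\label{cor:main}
The best deterministic ratio for catalogs of flexibility at most $f$ is $f+\sqrt{2f\ln f}+o(\sqrt f)$. The same holds for the subclass in which all contracts are sold in whole units.
\end{corollary}

\section{Near-Optimal Strategy for Divisible Contracts}
\label{sec:div}

We now assume that every contract is divisible. Randomization is then of no use, since replacing all decisions by their expectations preserves feasibility and expected cost.

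\subsection{The Cascade Rule}

Fix $\kappa,\eta>0$ such that $\kappa\le1$. Put $\gamma=\kappa F+\varepsilon$, and let $K\ge1$ be the least integer with
\[ \beta:=\kappa(1+\eta)^K>1+\gamma . \]
Each contract $j$ has $K$ accounts, with recent balances $z_{j1},\dots,z_{jK}$. During a round, define
\[
G_{j0}=\sigma_j,\qquad G_{jk}=\min\{G_{j,k-1},\,\pi_jz_{jk}\}\quad(1\le k\le K).
\]
We deposit into account $k$ at the rate of
\begin{equation}
\label{eq:cascade}
\frac{G_{j,k-1}-G_{jk}}{\eta\,\phi_j}
\end{equation}
units per unit of clock time. For every unit deposited there, we buy $\mu_k=\eta\kappa(1+\eta)^{k-1}$ units of contract $j$. Consequently $x_j=\sum_k\mu_kz_{jk}$. The rates are Lipschitz functions of the balances, so the process is well defined.

The demand that could use $j$ is thus passed down a line of accounts. Each account grows toward the amount it receives and passes on only what it already covers. The accounts play the role of the threshold algorithms in \cite{kkr,wll}, and their weights are exponential for the same reason. Whatever reaches the end of the line lowers our spending. This saving offsets the optimum's continued use of contracts that we have already bought in quantity.

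\subsection{Performance Analysis}

Let $\lambda>1$ be the solution of
\begin{equation}
\label{eq:lambda}
\lambda=1+\ln(F\lambda),
\end{equation}
so that $\lambda=\ln f+\ln\ln f+1+o(1)$.

\begin{proposition}
\label{prop:div}
On every catalog of divisible contracts with flexibility at most $f$, Algorithm~\ref{alg:main} with rule \eqref{eq:cascade} is $(1+\gamma)\eta K$-competitive. The parameters can be chosen, depending only on $f$ and the desired accuracy, so that this ratio is arbitrarily close to $\lambda$.
\end{proposition}

{\bf Proof:}
Let $\Gamma=\int\sum_jG_{jK}\ge0$ and $L=\eta K$. We first bound $\Gamma$ from below. For every $j$ and $k$,
\begin{multline*}
\min\{G_{j,k-1},\pi_jx_j^*\}-\min\{G_{jk},\pi_jx_j^*\}\\
\le(G_{j,k-1}-G_{jk})\,\mathbf 1[z_{jk}<x_j^*].
\end{multline*}
Indeed, the left side is always at most $G_{j,k-1}-G_{jk}$, and it vanishes when $z_{jk}\ge x_j^*$. By \eqref{eq:cascade} and Lemma~\ref{lem:window}, the integral of the right side is at most $\eta\phi_jn_j^*$. Summing over $k$ gives $\int(h_j-G_{jK})\le L\phi_jn_j^*$. Summing over $j$ and using \eqref{eq:local}, we obtain
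\begin{equation}
\label{eq:gamma}
\Gamma\ge\max\{0,\,R-L\,\OPT\}.
\end{equation}

Next we bound the cost. We have $\mu_1=\eta\kappa$, $\mu_{k+1}-\mu_k=\eta\mu_k$ and $(1+\eta)\mu_K=\eta\beta$. Summation by parts shows that money is spent on contract $j$ at rate
\begin{align*}
\sum_{k=1}^K\frac{\mu_k}{\eta}(G_{j,k-1}-G_{jk})
&=\kappa\sigma_j+\sum_{k=1}^K\mu_kG_{jk}-\beta G_{jK}\\
&\le\kappa\sigma_j+\pi_jx_j-\beta G_{jK}.
\end{align*}
Sum over $j$, integrate, and apply \eqref{eq:gamma}:
\[
0\le C\le(1+\gamma)R-\beta\max\{0,\,R-L\,\OPT\}.
\]
Because $\beta>1+\gamma$, the right side is largest at $R=L\,\OPT$. Hence $C\le(1+\gamma)L\,\OPT$. The same inequality gives $R\le\beta L\,\OPT/(\beta-1-\gamma)$, as needed for termination.

Finally, let $\kappa=1/(F(\lambda-1))$. This is at most $1$, since $F\ge2$ and $\lambda>2$. As $\varepsilon,\eta\to0$, the ratio tends to
\[
(1+\kappa F)\ln\frac{1+\kappa F}{\kappa}=\frac{\lambda}{\lambda-1}\ln(F\lambda)=\lambda .
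\]
\qed

Combining this with Lemma~\ref{lem:ct} gives the following.

\begin{corollary}
For divisible catalogs of flexibility at most $f$, the best ratio lies between $\ln f+\ln\ln f-o(1)$ and $\ln f+\ln\ln f+1+o(1)$.
\end{corollary}

\section{Catalogs with Both Kinds of Contract}
\label{sec:mixed}

A provider may sell reserved instances in whole units alongside divisible spending commitments. Only the former contribute linearly to the ratio.

\begin{proposition}
Suppose that every type can use at most $f$ contracts, of which at most $g\le f$ are sold in whole units. Then there is a deterministic algorithm with ratio $4(g+3+2\ln F)$. The best ratio for this class is $\Theta(g+\log F)$.
\end{proposition}

{\bf Proof:}
Take $\varepsilon=1$, $M=4$ and $W=1+\ln F$. Use rule \eqref{eq:rule} for whole-unit contracts. For divisible ones, use one account with $b_j=\sigma_j/F+W\pi_jx_j$. The values $\sigma_j$ of the whole-unit contracts add up to at most $g$, so $C\le(g+1+2W)R$.

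For a whole-unit contract, \eqref{eq:share} holds as before, and the integral of $\psi$ is $1+(H_4-1)/W\le2$. For a divisible contract with $s=x_j/x_j^*<4$, we have $b_j\ge(1/F+Ws)h_j$. So \eqref{eq:share} holds with $\psi(s)=1/(1/F+Ws)$ on $[0,4)$ and $\psi=0$ elsewhere. The integral of this function is $\ln(1+4FW)/W\le2$.

Lemma~\ref{lem:psi} and \eqref{eq:local} now give $R\le2\OPT+R/2$, which proves the upper bound. The lower bound follows from Lemma~\ref{lem:ct} and from Proposition~\ref{prop:lower} with $g$ in place of $f$.
\qed

\section{Related Work}
\label{sec:related}

The reservation problem of \cite{wll} extends the Bahncard problem \cite{bahncard,kkr} to many instances. Several contracts for one instance are studied as multislope ski rental \cite{lotker} and as the parking permit problem \cite{meyerson}. Hu et al.\ \cite{hu} and de Lima et al.\ \cite{delima} extend parking permits to many instances of one type, with guarantees that are tight up to constant factors. The sharpest bounds, for one instance, are those of Coester and Turoczy \cite{ct}. None of these models has different workload types competing for the same capacity. Such competition is central to process flexibility \cite{jg} and newsvendor networks \cite{vmr}, where capacity is planned against a known demand distribution.

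Our algorithms build on online covering. Paying equally into all variables of a violated constraint is the method of Koufogiannakis and Young \cite{ky}. Rates with an additive and a multiplicative part go back to Buchbinder and Naor \cite{bn}, and were used for sparse constraints by Gupta and Nagarajan \cite{gn}. Applying the multiplicative part to the total active capacity appears in \cite{ct}. Generating violated constraints with a separation oracle follows Alon et al.\ \cite{alon}. What we add is the inequality \eqref{eq:local} as a substitute for sparsity, together with spending rules and analyses that need nothing else.

More general frameworks can express shared capacity, including mixed packing and covering \cite{azar}, covering with norm objectives \cite{ns}, and online submodular cover \cite{gl}. Their guarantees grow with global parameters, such as the number of resources, the number of variables that share a resource, or the horizon. We know of no earlier bound for \eqref{eq:problem} that depends on $f$ alone.

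Our lower bound compares the algorithm with many offline solutions at once, a device familiar from the $k$-server problem \cite{mms}.

\section{Concluding Remarks and Future Work}

Sharing can couple all of a user's reservations, yet the cost of not knowing the future is bounded in terms of the number of contracts open to one workload type. For whole units, sharing raises the best deterministic ratio by $\sqrt{2f\ln f}+o(\sqrt f)$. For divisible contracts it raises the ratio by at most $1+o(1)$.

Our bounds are sharp as $f\to\infty$ and in the worst case over catalogs. They are not exact for small $f$, and they do not exploit a limit on the discount, so for one type and one contract the ratios of \cite{wll} are better. The catalog in Proposition~\ref{prop:lower} is large and unstructured, and hierarchical catalogs may admit smaller ratios. We have not determined the best randomized ratio for whole units. Finally, we proved that the number of rounds per slot is finite, but not that it is polynomial.

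\appendices
\section{Proof of Proposition~\ref{prop:lower}}

Fix $\delta>0$, let $f$ be large, and put
\begin{gather*}
m=f-1,\qquad \Delta=\sqrt{2f\ln f}-\delta\sqrt f,\\
c=m+\Delta,\qquad \Lambda=\lfloor m/(2\Delta)\rfloor .
\end{gather*}
Then $\Lambda^2\le f$ and $\ln\Lambda=\frac12\ln f-O(\ln\ln f)$.

The catalog has many whole-unit contracts with fee $1$ and a long common term. For each set of at most $f$ contracts there is a type that can run free of charge on one unit of any contract in the set, or on demand at price $p$. The number of contracts and the term are fixed below. Assume, for a contradiction, that some deterministic algorithm is $c$-competitive.

{\bf Probes:}
The adversary maintains $\Lambda$ \emph{clients} and $m$ \emph{lanes}. Each pair of a client and a lane has its own \emph{current} contract. The adversary also keeps a record of purchases, in which every current contract has zero units.

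A \emph{probe} is specified by a \emph{hub}, which is a non-current contract with $k<\Lambda$ recorded units. We also allow a probe with no hub and $k=0$. For each of the first $k+1$ clients, the probe demands one instance of the type formed by the hub and that client's $m$ current contracts. This demand is repeated for $\lceil1/p\rceil$ slots.

After the probe, exactly one purchase is recorded.
\begin{itemize}
\item Suppose the algorithm has bought more units of some contract in the probe than the record shows. We record one more unit of that contract, and match it to a unit bought by the algorithm and not matched before.
\item Otherwise the algorithm had at most $k$ usable units for $k+1$ instances, and it paid at least $1$ on demand during the probe. We record one unit of a current contract of the first client, and match it to that payment.
\end{itemize}
The number of recorded purchases is therefore at most the algorithm's cost.

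A recorded purchase is either a \emph{hub purchase} or a \emph{lane purchase}. In the latter case the contract is \emph{retired} in its lane, and a contract that has never appeared becomes current in its place. Let $B$ be the number of hub purchases, $n_\ell$ the number of contracts retired in lane $\ell$, and $\nu=\frac1m\sum_\ell n_\ell$. The algorithm's cost is at least $m\nu+B$.

One unit of each retired or current contract of a single lane serves all probes so far. Hence, after every probe and for every lane $\ell$,
\begin{equation}
\label{eq:lane}
m\nu+B\le c\,(n_\ell+\Lambda).
\end{equation}

{\bf The demand sequence:}
The adversary begins with hub-free probes until $\nu\ge f^2$. From then on, \eqref{eq:lane} applied to the smallest lane gives
\begin{equation}
\label{eq:B}
B\le\Delta\nu+c\Lambda\le(\Delta+1)\nu .
\end{equation}
It then makes \emph{attempts} numbered $w=0,1,2,\dots$ Attempt $w$ starts with $B\ge w\nu$. The adversary selects the smallest lane among those not selected in earlier attempts. Let $N$ be its number of retired contracts at that time. These $N$ contracts are the hubs of the attempt, and each has exactly one recorded unit.

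The attempt has stages $k=1,\dots,\Lambda-1$. In stage $k$, the adversary takes the hubs in turn, and probes each one repeatedly until its record rises from $k$ to $k+1$. If $B\ge(w+1)\nu$ after any probe, the attempt is abandoned and attempt $w+1$ begins. The sequence ends when an attempt completes all its stages without being abandoned.

By \eqref{eq:B}, only attempts with $w\le\Delta$ can be abandoned. So every attempt has $w\le\Delta+1<m/2$, and an unselected lane is always available.

{\bf A better offline solution:}
Consider the end of any probe in an attempt. Let $s_k$ be the number of lane purchases made so far in its stage $k$. We claim that
\begin{equation}
\label{eq:offline}
\OPT\le N+\Lambda^2+\sum_k\frac{k}{k+1}\cdot\frac{s_k}{m}.
\end{equation}
Buy one unit of each of the $N$ hubs, and of the $\Lambda$ contracts that were current in the selected lane when the attempt began. These serve all probes before the attempt.

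For each stage $k$, choose one of the first $k+1$ clients and one lane, independently and uniformly at random. In every probe of the stage, the chosen client runs on the hub. For each of the other $k$ clients, buy every contract that is current in the chosen lane at some time during the stage. Each contract retired in the stage is bought with probability $k/((k+1)m)$, and at most $\Lambda$ further contracts are bought for the stage. Taking expectations proves \eqref{eq:offline}.

{\bf The sequence has bounded length:}
Let $s=\sum_ks_k$. Since $1/\Lambda\ge2\Delta/m$, we have $(c/m)(1-1/\Lambda)\le1-\Delta/m$. Competitiveness and \eqref{eq:offline} give
\[ s\le c(N+\Lambda^2)+(1-\Delta/m)s , \]
so $s\le cm(N+\Lambda^2)/\Delta$. An attempt also has at most $\Lambda N$ hub purchases, and $N$ is at most the number of earlier probes. As there are at most $\Delta+2$ attempts, the number of probes is bounded by a function of $f$ and $\delta$.

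Choose the term and the number of contracts large enough to accommodate one probe more than this bound. Then nothing expires, new contracts never run out, and some attempt $w$ is completed.

{\bf The completed attempt:}
Let $\nu_0\ge f^2$ and $B_0\ge w\nu_0$ be the values of $\nu$ and $B$ at its start. We first show that $N$ is close to $\nu_0$. Put $\theta=2\Delta/m$. By \eqref{eq:lane}, every lane then has at least $m\nu_0/c-\Lambda\ge(1-\theta)\nu_0$ retired contracts. Moreover, the selected lane is the smallest of $m-w$ lanes whose sizes total at most $m\nu_0-w(1-\theta)\nu_0$. Therefore
\begin{equation}
\label{eq:N}
1-\theta\le\frac N{\nu_0}\le1+\frac{w\theta}{m-w}=1+O\Big(\frac{\ln f}{f}\Big).
\end{equation}

Let $P_k=(s_1+\dots+s_k)/m$. At the end of stage $k$ we have $B=B_0+kN$ and $\nu=\nu_0+P_k$. The attempt was not abandoned, so $B<(w+1)\nu$, which implies
\begin{equation}
\label{eq:P}
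P_k\ge\frac{kN-\nu_0}{w+1}.
\end{equation}

At the end of the attempt, the algorithm has paid at least $(m+w)\nu_0+\sum_ks_k$. Comparing this with $c$ times \eqref{eq:offline} yields
\begin{equation}
\label{eq:compare}
(m+w)\nu_0+\sum_{k=1}^{\Lambda-1}q_k\frac{s_k}{m}\le c\,(N+\Lambda^2),
\end{equation}
where $q_k=c/(k+1)-\Delta$. For $1\le k<\Lambda$ these numbers are positive and decreasing. They satisfy $q_1\le c/2$ and
\[
\sum_{k=1}^{\Lambda-1}q_k=c(H_\Lambda-1)-\Delta(\Lambda-1)\ge c(\ln\Lambda-2).
\]
Set $q_\Lambda=0$. Summation by parts, followed by \eqref{eq:P} and \eqref{eq:N}, gives
\begin{align*}
\sum_{k=1}^{\Lambda-1}q_k\frac{s_k}{m}
&=\sum_{k=1}^{\Lambda-1}(q_k-q_{k+1})P_k\\
&\ge\frac{N\sum_kq_k-\nu_0q_1}{w+1}
\ \ge\ \frac{m\,\nu_0(\ln\Lambda-3)}{w+1}.
\end{align*}
The last step uses $\theta\ln\Lambda=o(1)$ and $c\ge m$.

Substitute this into \eqref{eq:compare} and divide by $\nu_0$. By \eqref{eq:N} and $\Lambda^2/\nu_0\le1/f$, the right side becomes at most $c+O(\ln f)$. Hence
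\begin{align*}
\Delta&\ge w+\frac{m(\ln\Lambda-3)}{w+1}-O(\ln f)\\
&\ge2\sqrt{m(\ln\Lambda-3)}-O(\ln f)\\
&=\sqrt{2f\ln f}-O\Big(\frac{\sqrt f\,\ln\ln f}{\sqrt{\ln f}}\Big),
\end{align*}
where the second line is the inequality of arithmetic and geometric means. For large $f$ this contradicts $\Delta=\sqrt{2f\ln f}-\delta\sqrt f$.
\qed

\end{document}
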